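\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{mathrsfs}
\usepackage{fullpage}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{cor}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thrm]{Remark}
\numberwithin{equation}{section}

\title{Free Jacobi process associated with one projection: complex ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Let $J_t$ be the free Jacobi process associated with a projection $P$ and let $\kappa = 2\tau(P)-1$. Like the Taylor coefficients of the local inverse of its flow, the ratios $\tau[(P-J_t)^{n+1}]/\tau(P-J_t)$ are polynomials in $\kappa^2$. For each $t>0$, we find all the complex values of $\kappa$ for which they are the moments of a probability distribution on the real line: either $\kappa^2 \leq 1$ or $\kappa^2 \geq \epsilon_*(t)$, where $\epsilon_*(t) > 1$ is the minimum of an elementary function. When $\kappa^2<0$, we obtain this distribution, up to its mass, as a large-parameter limit of the Borodin--Olshanski dynamics on the characters of $U(\infty)$, started at the trivial character. In this limit, the extreme parameters converge to the edges of the support, and the moments have Gaussian fluctuations whose covariance is given by the local inverse of the flow.
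\end{abstract}
\maketitle

\section{Reminder and motivation}
Let $(Y_t)_{t \geq 0}$ be a free unitary Brownian motion (\cite{Biane}) in a von Neumann algebra with tracial state $\tau$, and let $P$ be an orthogonal projection which is free from it. The free Jacobi process associated with $P$ is (\cite{Demni})
\begin{equation*}
J_t := PY_tPY_t^{*}P.
\end{equation*}
Its spectral distribution depends on the rank $\tau(P)$, or equivalently on $\kappa := 2\tau(P)-1$. It was described for $\kappa = 0$ in \cite{DHH}, and for $\kappa \in (-1,1)$ its dynamics were reduced in \cite{Dem-Hmi} to an explicit flow. The Taylor coefficients of the local inverse of this flow were computed in \cite{Demni1}. Demni and Hamdi then extended the inverse to the unit disc (\cite{Dem-Ham}), and Hamdi obtained the Lebesgue decomposition of the spectral distribution for any pair of projections (\cite{Hamdi}). A non-compact analogue is studied in \cite{ADG}. In all these works, the rank lies in $[0,1]$.

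However, the formulas of \cite{Demni1} do not see this constraint. The Taylor coefficients found there are polynomials in $\epsilon := \kappa^2$, and they are summed by means of a contour integral in which $\kappa$ is replaced by a complex variable. This suggests the following question:
\begin{center}
\emph{For which complex ranks does the flow still carry a probability distribution,\\ and what is it the distribution of?}
\end{center}
The weight of the atom of $P-J_t$ at the origin involves $|\kappa|$ and is not analytic in the rank. We therefore weight the spectral distribution of this operator by the variable, which removes the atom. After normalization, the moments become
\begin{equation}\label{Ratio}
\frac{\tau[(P-J_t)^{n+1}]}{\tau(P-J_t)}, \quad n \geq 0,
\end{equation}
and these are polynomials in $\epsilon$. The first half of the question is in the spirit of Gindikin's theorem on the shape parameter of Wishart distributions (\cite{Gin}). We are not aware of any earlier study of it for the free Jacobi process.

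The answer is given in Theorem \ref{Class}. At time $t>0$, \eqref{Ratio} is the moment sequence of a probability distribution on $\mathbb{R}$ if and only if
\begin{equation*}
\epsilon \in (-\infty, 1] \cup [\epsilon_*(t), \infty),
\end{equation*}
for an explicit threshold $\epsilon_*(t) > 1$. Thus the ranks which are admissible at all times form the cross $[0,1] \cup (1/2 + i\mathbb{R})$. Every other real rank is forbidden at small times and admissible at large times. For a non-real rank on the line $1/2+i\mathbb{R}$, the support is an interval which contains negative numbers, and it reaches $1$ exactly at time $2\arctan|\kappa|/|\kappa|$ (Proposition \ref{Dens}).

Such a distribution cannot come from projections. We find it instead in the Markov dynamics on the extreme characters of the infinite unitary group, which Borodin and Olshanski constructed in \cite{BO} and presented as an analytic continuation of Jacobi diffusions. They point out that, for fixed parameters, their model has no limit shape. Theorem \ref{Model} shows that one appears when the process starts at the trivial character, two conjugate parameters tend to infinity and the other two vanish. This limit is the free Jacobi distribution with $\kappa^2<0$. We also prove the convergence of the extreme parameters and a central limit theorem. Growing characters were previously considered in \cite{BBO}, but there they are deterministic and the convergence of their parameters is an assumption.

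The next section continues the moments in the rank and expresses them through the local inverse of the flow. The third section contains the classification and the description of the density, and the fourth one the probabilistic representation. The last section extends part of the results to two commuting projections.

\section{From the flow to polynomials in the rank}
Dots denote time derivatives. If $\{P,Q\}$ are projections which are free from $Y$, then free stochastic calculus shows that $M_n := \tau[(PY_tQY_t^*)^n]$, $n \geq 1$, satisfy (\cite{Demni}, \cite{Col-Kem})
\begin{equation}\label{Two}
\frac{\dot{M}_n}{n} = \tau(P)\tau(Q)\delta_{n1} + [\tau(P)+\tau(Q)]M_{n-1} - M_n + \sum_{i+j=n-1}M_iM_j - \sum_{i+j=n}M_iM_j,
\end{equation}
with the convention $M_0 := 0$. Take $Q = {\bf 1}-P$ and set
\begin{equation*}
c := \tau(P)(1-\tau(P)) = \frac{1-\epsilon}{4}.
\end{equation*}
Then $m_n(t) := \tau[(P-J_t)^n]$, $n \geq 1$, solve the triangular system
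\begin{equation}\label{Syst}
\frac{\dot{m}_n}{n} = c\,\delta_{n1} + m_{n-1} - m_n + \sum_{i+j=n-1}m_im_j - \sum_{i+j=n}m_im_j, \quad m_n(0) = 0,
\end{equation}
where again $m_0 := 0$. From now on, $\epsilon$ is any complex number and $m_n$ is defined by \eqref{Syst}. By induction, $m_n$ is a polynomial in $c$ of the form $c(1-e^{-t})^n + O(c^2)$, and
\begin{equation}\label{First}
m_1 = c(1-e^{-t}), \quad m_2 = c(1-e^{-t})^2 - 2c^2\int_0^te^{-2(t-s)}(1-e^{-s})^2ds.
\end{equation}
Hence the ratios $m_{n+1}/m_1$, $n \geq 0$, are polynomials in $\epsilon$. We say that $\epsilon$ is \emph{admissible} at time $t>0$ if their values at $\epsilon$ are the moments of a probability distribution on $\mathbb{R}$. In terms of the series $G_t(\zeta) := \sum_{n \geq 1}m_n(t)\zeta^{-n}$, the system \eqref{Syst} reads
\begin{equation}\label{PDE}
\dot{G} = -\zeta\partial_{\zeta}\left[\frac{c+(1-\zeta)G(1+G)}{\zeta}\right], \quad G_0 = 0.
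\end{equation}

The map inverted near $a=1$ in \cite{Demni1} is
\begin{equation*}
\phi_{\kappa,t}(a) = \frac{a^2}{a^2-\kappa^2}\,\frac{4\xi_{2t}(a)}{(1+\xi_{2t}(a))^2}, \quad \xi_{2t}(a) := \frac{a-1}{a+1}e^{ta}.
\end{equation*}
It is even, so we use the variable $E := (1-a^2)/4$ and set
\begin{equation*}
g_t(E) := \cosh\frac{ta}{2} - \frac{1}{a}\sinh\frac{ta}{2}, \quad f_t(E) := -\frac{\dot{g}_t(E)}{g_t(E)} - \frac{1}{2}.
\end{equation*}
Then
\begin{equation*}
Z_t(E) := 1-\frac{1}{\phi_{\kappa,t}(a)} = 1+\frac{c-E}{E}[g_t(E)]^2.
\end{equation*}
If $c \neq 0$, then $Z_t$ has a simple pole at the origin with residue $ce^{-t}$. Its local inverse is defined near $\zeta = \infty$ by
\begin{equation}\label{Inv}
E_t(\zeta) := \frac{1}{4}\left\{1-\left[\phi_{\kappa,t}^{-1}\left(\frac{1}{1-\zeta}\right)\right]^2\right\}.
\end{equation}
Besides, $\ddot{g} = (1/4-E)g$ with $g_0 = 1$ and $\dot{g}_0 = -1/2$. It follows that
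\begin{equation}\label{Ric}
\dot{g}^2 - \left(\frac{1}{4}-E\right)g^2 = E, \qquad \dot{f} = E+f+f^2 = \frac{E}{g^2}, \quad f_0 = 0.
\end{equation}
For ranks in $(0,1)$, the next lemma is Lemma 1 of \cite{Dem-Ham} written in other variables.

\begin{lem}\label{Sub}
For any complex $c \neq 0$, the series $G_t$ converges near $\zeta = \infty$ and
\begin{equation}\label{GE}
G_t = f_t \circ E_t, \qquad \zeta E_t(\zeta) = c+(1-\zeta)G_t(\zeta)(1+G_t(\zeta)).
\end{equation}
\end{lem}
\begin{proof}
By \eqref{Ric},
\begin{equation}\label{Zf}
Z = \frac{c+f+f^2}{E+f+f^2}.
\end{equation}
This gives the second identity with $f_t \circ E_t$ in place of $G_t$. It also gives $\dot{f}Z' - f'\dot{Z} = -Z$, where primes denote derivatives in $E$, since the terms coming from the dependence of \eqref{Zf} on $f$ cancel. Consequently,
\begin{equation*}
\partial_t(f_t \circ E_t) = \left(\dot{f} - \frac{f'\dot{Z}}{Z'}\right)\circ E_t = -\zeta\partial_{\zeta}E_t.
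\end{equation*}
Thus $f_t \circ E_t$ vanishes at infinity and solves \eqref{PDE}, so its coefficients solve \eqref{Syst}.
\end{proof}

\section{Admissible ranks: critical points of the flow}
\subsection{Special functions}
Fix $t>0$ and denote by $\mathbb{C}^{\pm}$ the open upper and lower half-planes. The differential equation of $g$ yields
\begin{equation*}
\Im\left[\dot{g}_t(E)\overline{g_t(E)}\right] = -\Im(E)\int_0^t|g_s(E)|^2ds.
\end{equation*}
Therefore $g_t$ has only real zeros and
\begin{equation}\label{Pick}
f_t(\mathbb{C}^{+}) \subset \mathbb{C}^{+}.
\end{equation}
If $E \leq 0$, then we may take $a \geq 1$, so that $g_t(E) > 0$. Since $g_t$ is entire of order $1/2$, Hadamard's theorem gives the infinite product
\begin{equation*}
g_t(E) = e^{-t/2}\prod_{k \geq 1}\left(1-\frac{E}{e_k}\right), \quad 0 < e_1 \leq e_2 \leq \dots
\end{equation*}
From \eqref{Ric} we get $f_s'(0) = e^s-1$, whence
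\begin{equation}\label{Trace}
\Sigma_t := \sum_{k \geq 1}\frac{1}{e_k} = \int_0^tf_s'(0)ds = e^t-1-t.
\end{equation}
For $E > 0$, the first zero of $s \mapsto g_s(E)$ is the explosion time of the Riccati equation in \eqref{Ric}, namely
\begin{equation*}
T(E) := \int_0^{\infty}\frac{dx}{E+x+x^2}.
\end{equation*}
This function decreases from $\infty$ to $0$, so $e_1$ is characterized by $T(e_1) = t$. Finally, the elementary function
\begin{equation*}
\ell_t(v) := -2v\frac{g_t'(-v)}{g_t(-v)} = 2\sum_{k \geq 1}\frac{v}{v+e_k}, \quad v > 0,
\end{equation*}
increases from $0$ to $\infty$.

\subsection{Classification}
Define
\begin{equation*}
\epsilon_*(t) := 1+4\min\left\{\frac{v\,\ell_t(v)}{\ell_t(v)-1}:\, v>0,\ \ell_t(v) > 1\right\}.
\end{equation*}
The minimum is attained, because the function tends to infinity at both ends of the interval.

\begin{thrm}\label{Class}
A complex number $\epsilon$ is admissible at time $t>0$ if and only if it belongs to $(-\infty,1] \cup [\epsilon_*(t),\infty)$. The corresponding distribution has compact support. Moreover,
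\begin{equation}\label{Bounds}
\frac{8}{e^t-1-t} \leq \epsilon_*(t) - 1 \leq \frac{32}{e^t-1-t}.
\end{equation}
\end{thrm}

\begin{proof}
By \eqref{First}, the mean $m_2/m_1$ is real only if $c$ is real. The value $c=0$ gives the Dirac mass at $1-e^{-t}$. We therefore assume that $c \in \mathbb{R}\setminus\{0\}$ and set
\begin{equation*}
W(E) := \frac{Z_t(E)-1}{c} = \left(\frac{1}{E}-\frac{1}{c}\right)[g_t(E)]^2, \qquad L(E) := \frac{EW'(E)}{W(E)} = \frac{c}{E-c} + 2\sum_{k \geq 1}\frac{E}{E-e_k}.
\end{equation*}
A continuous determination of $-\arg W$ in $\mathbb{C}^+$ is
\begin{equation*}
A(E) := \arg\frac{1}{1/E-1/c} + 2\sum_{k \geq 1}\arg\frac{1}{1-E/e_k},
\end{equation*}
where each argument lies in $(0,\pi)$. Hence $W$ maps $\mathcal{U} := \{E \in \mathbb{C}^+ : A(E) < \pi\}$ into $\mathbb{C}^-$. The proof has four steps, the first of which is the following criterion.

\begin{lem}\label{Cover}
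If $L$ has no zero in $\mathbb{C}^+$, then $W$ maps each component of $\mathcal{U}$ conformally onto $\mathbb{C}^-$, and $\epsilon$ is admissible.
\end{lem}
\begin{proof}
We claim that $W: \mathcal{U} \to \mathbb{C}^-$ is proper. If $E \to \infty$ in $\mathbb{C}^+$ with $\Re(E) \geq 0$, then the terms $k=1,2$ contribute at least $2\pi - o(1)$ to $A(E)$, so $E$ leaves $\mathcal{U}$. If $E \to \infty$ with $\Re(E) \leq 0$, then all the factors $|1-E/e_k|$ are at least one and the first tends to infinity, so $W(E) \to \infty$. A sequence in $\mathcal{U}$ whose image converges in $\mathbb{C}^-$ is therefore bounded. At any of its limit points, $W$ is finite and not real. Such a point lies in $\mathbb{C}^+$ and satisfies $A \leq \pi$ and $A \neq \pi$, which proves the claim.

A proper holomorphic map without critical points is a covering, and $\mathbb{C}^-$ is simply connected. This gives the first assertion.

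Since $A(iv) \to \pi/2$ as $v \downarrow 0$, one component contains $iv$ for all small $v>0$. The inverse of $W$ with values in this component continues the local inverse at infinity. By reflection, $E_t$ extends analytically to $\mathbb{C}\setminus\mathbb{R}$, and $\Im E_t(\zeta)$ has the sign of $-c\,\Im(\zeta)$. By \eqref{GE}, \eqref{Pick} and \eqref{First}, $G_t/m_1$ maps $\mathbb{C}^+$ into $\mathbb{C}^-$. It is analytic at infinity, with real coefficients and leading term $1/\zeta$. By Nevanlinna's theorem, it is the Cauchy transform of a compactly supported probability distribution.
\end{proof}

In the second step, we locate the zeros of $L$. If $c>0$, then
\begin{equation}\label{ImL}
\Im L(E) = -\Im(E)\left\{\frac{c}{|E-c|^2} + 2\sum_{k \geq 1}\frac{e_k}{|E-e_k|^2}\right\} < 0, \quad E \in \mathbb{C}^+,
\end{equation}
so every $\epsilon<1$ is admissible. If $c<0$, then
\begin{equation*}
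L(-v) = \ell_t(v) - \frac{|c|}{|c|-v}, \quad 0<v<|c|.
\end{equation*}
This is negative near both ends of the interval. It is nonnegative exactly when $|c|(\ell_t(v)-1) \geq v\ell_t(v)$, and for $v>0$ this inequality forces both $\ell_t(v) > 1$ and $v<|c|$. Hence $L$ vanishes somewhere in $(c,0)$ if and only if $\epsilon \geq \epsilon_*(t)$. In that case it has at least two zeros $-v_1,-v_2$ there, counted with multiplicity. Now
\begin{equation*}
(E-c)L(E) = c+2\sum_{k \geq 1}\frac{E(E-c)}{E-e_k},
\end{equation*}
and the $k$-th summand differs from $e_k(e_k-c)/(E-e_k)$ by an affine function. Taking the second divided difference at $-v_1,-v_2,E$, we get
\begin{equation*}
\frac{(E-c)L(E)}{(E+v_1)(E+v_2)} = 2\sum_{k \geq 1}\frac{e_k(e_k-c)}{(e_k+v_1)(e_k+v_2)}\,\frac{1}{E-e_k}.
\end{equation*}
All the coefficients are positive, so the right-hand side does not vanish in $\mathbb{C}^+$. By Lemma \ref{Cover}, every $\epsilon \geq \epsilon_*(t)$ is admissible.

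In the third step, we assume that $1<\epsilon<\epsilon_*(t)$. Then $W$ and $L$ are both negative on $(c,0)$ and both positive on $(-\infty,c)$, while $W'(c) = -[g_t(c)/c]^2$. Hence $W'<0$ on $(-\infty,0)$, and $Z_t$ is an increasing analytic diffeomorphism from $(-\infty,0)$ onto $\mathbb{R}$. Its inverse $\widetilde{E}$ extends to a complex neighborhood $\mathcal{N}$ of $\mathbb{R}$ such that $\mathcal{N}\cap\mathbb{C}^+$ is connected, and it agrees with $E_t$ for large positive $\zeta$.

Suppose that $\epsilon$ is admissible. Since $G_t$ converges near infinity, the distribution has compact support. Then $G_t$ extends analytically to the complement of a compact real interval, and so does $E_t$ by the second identity in \eqref{GE}. Thus $\widetilde{E} = E_t$ in $\mathcal{N}\cap\mathbb{C}^+$, and hence for large negative $\zeta$. This is absurd, because $\widetilde{E}(\zeta) \to -\infty$ and $E_t(\zeta) \to 0$ as $\zeta \to -\infty$.

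Finally, \eqref{Trace} gives
\begin{equation*}
\frac{2v\Sigma_t}{1+v\Sigma_t} \leq \ell_t(v) \leq 2v\Sigma_t.
\end{equation*}
When $\ell_t>1$, the right inequality shows that $v\ell_t/(\ell_t-1) \geq \ell_t^2/[2\Sigma_t(\ell_t-1)] \geq 2/\Sigma_t$. At $v = 2/\Sigma_t$, the left one shows that $\ell_t \geq 4/3$, so that $v\ell_t/(\ell_t-1) \leq 8/\Sigma_t$. This proves \eqref{Bounds}.
\end{proof}

\begin{cor}
The complex ranks $(1+\kappa)/2$ for which $\kappa^2$ is admissible at every time $t>0$ form the set $[0,1] \cup (1/2+i\mathbb{R})$. For any other real rank, $\kappa^2$ is admissible for all large $t$ and for no sufficiently small $t$.
\end{cor}

\subsection{The density}
For $\epsilon<1$, let $\sigma_{\epsilon,t}$ be the positive measure with moments $(m_{n+1}(t))_{n \geq 0}$. Its mass is $m_1(t)$ and its Cauchy transform is $G_t$. When $0 \leq \epsilon<1$, its absolute continuity is known from \cite{Hamdi}.

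\begin{prop}\label{Dens}
Let $\epsilon<1$ and $t>0$. Then $\sigma_{\epsilon,t}$ is absolutely continuous, its support is an interval $[y_-,y_+]$, and its density is positive and analytic in $(y_-,y_+)$. Moreover $y_+ \leq 1$, with equality if and only if
\begin{equation*}
t \geq \int_0^1\frac{2\,dx}{1-\epsilon x^2}.
\end{equation*}
If $\epsilon<0$, then $y_-<0<y_+$ and the density at the origin equals $\sqrt{-\epsilon}/(2\pi)$.
\end{prop}

\begin{proof}
Here $c>0$. Let $d_1 \leq d_2 \leq \dots$ be the zeros of $W$, that is, $c$ together with each $e_k$ taken twice. Then
\begin{equation*}
A(E) = \arg E + \sum_{j \geq 1}\arg\frac{1}{1-E/d_j}, \qquad L(E) = -1+\sum_{j \geq 1}\frac{E}{E-d_j}.
\end{equation*}
The function $L$ decreases on every real interval free of poles. It has one zero $E_-$ in $(-\infty,0)$ and, if $d_1<d_2$, one zero $E_+$ in $(d_1,d_2)$. If $d_1=d_2$, we set $E_+ := d_1$. Define $y_{\pm} := Z_t(E_{\pm})$.

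In polar coordinates $E = re^{i\vartheta}$, we have $r\partial_rA = -\Im L$ and $\partial_{\vartheta}A = -\Re L$. By \eqref{ImL}, $A$ increases from $\vartheta$ to $\infty$ along each ray. Hence $\mathcal{U} = \{r<R(\vartheta)\}$ for a continuous function $R$ on $(0,\pi)$. For fixed $r$ and $\vartheta \to \pi$,
\begin{equation*}
A = \pi+(\pi-\vartheta)L(-r) + o(\pi-\vartheta),
\end{equation*}
so that $R(\vartheta) \to |E_-|$. As $\vartheta \to 0$, $A$ tends to $0$ if $r<d_1$ and to at least $2\pi$ if $r>d_2$, while $A = \pi-\vartheta L(r)+o(\vartheta)$ if $d_1<r<d_2$. Hence $R(\vartheta) \to E_+$.

It follows that $\mathcal{U}$ is a Jordan domain, bounded by $[E_-,E_+]$ and by an open arc lying in $\mathbb{C}^+$. By Lemma \ref{Cover} and Carath\'eodory's theorem, $Z_t: \mathcal{U} \to \mathbb{C}^-$ extends to a homeomorphism between the closures in the Riemann sphere. It sends $(0,E_+]$ onto $[y_+,\infty)$, $[E_-,0)$ onto $(-\infty,y_-]$, and the arc onto $(y_-,y_+)$.

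If $c<e_1$, then $c<E_+<e_1$ and $y_+<1$. Otherwise, $E_+ = e_1$ and $y_+ = 1$. The latter case occurs when $t \geq T(c)$, and the change of variable $x \mapsto 1/(1+2x)$ turns $T(c)$ into the stated integral.

The only possible pole of $f_t$ in $\overline{\mathcal{U}}$ is $E_+ = e_1$. It produces no atom, since $(Z_t-1)f_t$ vanishes there. By the Stieltjes inversion formula, $\sigma_{\epsilon,t}$ is carried by $(y_-,y_+)$ and has density $\Im f_t(E)/\pi$ at $y = Z_t(E)$, where $E$ runs over the arc. This density is positive by \eqref{Pick}, and analytic since $Z_t' \neq 0$ on the arc.

Finally, \eqref{Ric} gives $EZ_t(E) = \dot{g}_t^2 - \epsilon g_t^2/4$. When $\epsilon<0$ this is positive for all real $E$, whence $y_-<0<y_+$. At $\zeta = 0$, \eqref{GE} reduces to $(G_t+1/2)^2 = \epsilon/4$, which gives the value of the density.
\end{proof}

\begin{remark}
Since $Z_t'(E_-) = 0$, the function $E_t$ is singular at $y_-$. When $\epsilon<0$, the point $1/(1-y_-)$ lies in $(0,1)$. By \eqref{Inv}, the Taylor series of $\phi_{\kappa,t}^{-1}$ then has a radius of convergence smaller than one. The analytic extension obtained in \cite{Dem-Ham} thus fails for these ranks, although positivity survives.
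\end{remark}

\section{A probabilistic representation}
\subsection{The Borodin--Olshanski dynamics}
A signature of length $n$ is a sequence of integers $\lambda = (\lambda_1 \geq \dots \geq \lambda_n)$. Put $l_i := \lambda_i+n-i$ and $\Delta(l) := \prod_{i<j}(l_i-l_j)$. The corresponding normalized character of $U(n)$ is
\begin{equation*}
\chi_{\lambda}(u_1,\dots,u_n) := \left(\prod_{i=1}^{n-1}i!\right)\frac{\det[u_j^{l_i}]}{\Delta(l)\Delta(u)}.
\end{equation*}
It is the generating function of a probability distribution on $\{\lambda_n,\dots,\lambda_1\}^n$.

Let $\Omega$ be the set of points $\omega = (\alpha^{\pm},\beta^{\pm},\gamma^{\pm})$, where $\alpha^{\pm},\beta^{\pm}$ are nonincreasing summable sequences of nonnegative numbers, $\beta_1^++\beta_1^- \leq 1$ and $\gamma^{\pm} \geq 0$. To each of them is attached the generating function of a probability distribution on $\mathbb{Z}$:
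\begin{equation*}
F_{\omega}(u) := e^{\gamma^+(u-1)+\gamma^-(u^{-1}-1)}\prod_{i \geq 1}\frac{1+\beta_i^+(u-1)}{1-\alpha_i^+(u-1)}\,\frac{1+\beta_i^-(u^{-1}-1)}{1-\alpha_i^-(u^{-1}-1)}.
\end{equation*}
Random signatures $\lambda^{(n)}$ of lengths $n \geq 1$ are called coherent if $\mathbb{E}\chi_{\lambda^{(n+1)}}(u,1) = \mathbb{E}\chi_{\lambda^{(n)}}(u)$ for all $n$ and all $u$ in the torus $\mathbb{T}^n$. We use the following form of the Edrei--Voiculescu theorem (see \cite{Ols}, Sections 9 and 10). For any coherent sequence, there is a random point $\omega \in \Omega$, unique in distribution, such that
\begin{equation}\label{EV}
\mathbb{E}\chi_{\lambda^{(n)}}(u) = \mathbb{E}\prod_{j=1}^nF_{\omega}(u_j), \quad n \geq 1,\ u \in \mathbb{T}^n.
\end{equation}
Moreover, consider the two Young diagrams formed by the positive and by the negative entries of $\lambda^{(n)}$. After division by $n$, their $i$-th rows, their $i$-th columns and their sizes converge in distribution to $\alpha_i^{\pm}$, $\beta_i^{\pm}$ and $\gamma^{\pm}+\sum_i(\alpha_i^{\pm}+\beta_i^{\pm})$ respectively.

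Now let $z,w \in \mathbb{C}$ and set
\begin{equation*}
B(x) := (x-z)(x-\overline{z}), \quad D(x) := (x+w)(x+\overline{w}).
\end{equation*}
Following \cite{BO}, let $\lambda^{(n)}(t)$ be the Markov chain on signatures of length $n$ in which each $l_i$ increases or decreases by one at the respective rates
\begin{equation*}
B(l_i-n+1)\frac{\Delta(l')}{\Delta(l)}, \qquad D(l_i)\frac{\Delta(l')}{\Delta(l)},
\end{equation*}
where $l'$ is the configuration after the jump. We always start it at the zero signature. For $n=1$ and $w=0$, these are the rates of a Bernoulli--Laplace model whose two urns have sizes $z$ and $\overline{z}$. The chains are coherent at each time (see Lemma \ref{Gen}), so they define a random point $\omega_t^{z,w} \in \Omega$.

Our coordinates on $\Omega$ are the numbers $p_k = p_k(\omega)$, $k \geq 1$, defined near $u=1$ by
\begin{equation*}
F_{\omega}(u) = e^{-M(\zeta)}, \qquad M(\zeta) := \sum_{k \geq 1}\frac{p_k}{k}\zeta^{-k}, \qquad \zeta = \frac{1}{1-u}.
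\end{equation*}
When $w=0$, the entries of $\lambda^{(n)}(t)$ remain nonnegative, so $\alpha^-,\beta^-,\gamma^-$ vanish. We then drop the superscript $+$, and $p_{k+1}$ is the $k$-th moment of the Thoma measure
\begin{equation*}
\sigma[\omega] := \sum_{i \geq 1}\alpha_i\delta_{-\alpha_i} + \gamma\delta_0 + \sum_{i \geq 1}\beta_i\delta_{\beta_i}.
\end{equation*}
The rest of this section is devoted to the proof of the following result.

\begin{thrm}\label{Model}
Let $\epsilon<0$, $t>0$ and $z := (1+i\sqrt{-\epsilon})/2$. Set $\omega^N := \omega_{t/N}^{Nz,0}$. Then, as $N \to \infty$:
\begin{enumerate}[(i)]
\item $\sigma[\omega^N]/N$ converges weakly in probability to $\sigma_{\epsilon,t}$.
\item The variables $p_k(\omega^N)-Nm_k(t)$, $k \geq 1$, converge in joint moments to a centered Gaussian sequence. Its covariance $(C_{kl})$ is given, in terms of the local inverse \eqref{Inv}, by
\begin{equation*}
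\sum_{k,l \geq 1}\frac{C_{kl}}{kl}\zeta^{-k}\eta^{-l} = \log\left[\frac{ce^{-t}}{\zeta-\eta}\left(\frac{1}{E_t(\zeta)}-\frac{1}{E_t(\eta)}\right)\right].
\end{equation*}
\item $\alpha_1(\omega^N) \to -y_-$ and $\beta_1(\omega^N) \to y_+$ in probability.
\end{enumerate}
\end{thrm}

In words, the part of $\sigma_{\epsilon,t}$ lying in $(0,1]$ describes the long columns of a random Young diagram, and the part lying in $(-\infty,0)$ describes its long rows.

\subsection{The generator}
Give $p_k$ the degree $k$, and write $p_0 := 0$ and $\partial_k := \partial/\partial p_k$. On $\mathbb{R}[p_1,p_2,\dots]$, define $\mathcal{L} := \mathcal{L}_1+\mathcal{L}_2$, where
\begin{align*}
\mathcal{L}_1 &:= \sum_{k \geq 1}V_k(p)\partial_k, \qquad \mathcal{L}_2 := \sum_{k,l \geq 1}kl(p_{k+l-1}-p_{k+l})\partial_k\partial_l, \\
\frac{V_k(p)}{k} &:= |z|^2\delta_{k1}-|w|^2+2\Re(z)p_{k-1}-2\Re(z+w)p_k+\sum_{i+j=k-1}p_ip_j-\sum_{i+j=k}p_ip_j.
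\end{align*}
These operators do not raise the degree, so $e^{t\mathcal{L}}$ is well defined. Set
\begin{equation*}
\Gamma(\varphi,\psi) := \sum_{k,l \geq 1}kl(p_{k+l-1}-p_{k+l})\partial_k\varphi\,\partial_l\psi, \qquad X(\zeta) := \zeta(1-\zeta)M'(\zeta).
\end{equation*}
Since $X(\zeta) = p_1-\sum_{k \geq 1}(p_k-p_{k+1})\zeta^{-k}$, a comparison of coefficients gives
\begin{equation}\label{GF}
\mathcal{L}_1M = \frac{B(X)}{\zeta}-\frac{D(X)}{\zeta-1}, \qquad \Gamma(M(\zeta),M(\eta)) = \frac{X(\zeta)-X(\eta)}{\zeta-\eta}.
\end{equation}

The first assertion of the next lemma is due to Borodin and Olshanski, who work with non-integral parameters. The generator was computed by Olshanski in other coordinates, the Fourier coefficients of $F_{\omega}$ (\cite{Ols1}), and lifts of Jacobi operators to symmetric functions appear in \cite{Ser-Ves}. We need both the case $w=0$ and unbounded observables, so we give a direct proof. It uses differential operators acting on characters, as in \cite{Buf-Gor}.

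\begin{lem}\label{Gen}
For any $z,w \in \mathbb{C}$, the chains $\lambda^{(n)}$ do not explode and are coherent at each time. Moreover, every polynomial $\varphi$ in the variables $p_k$ is integrable and
\begin{equation*}
\mathbb{E}\varphi(\omega_t^{z,w}) = (e^{t\mathcal{L}}\varphi)(0).
\end{equation*}
\end{lem}

\begin{proof}
Let $\mathcal{Q}_n$ be the generator of $\lambda^{(n)}$. Let $\mathcal{Q}$ be that of $n$ independent chains on $\mathbb{Z}$ with rates $B(x-n+1)$ and $D(x)$. Then
\begin{equation}\label{Doob}
\Delta\,\mathcal{Q}_n\psi = \mathcal{Q}(\Delta\psi)-\psi\,\mathcal{Q}\Delta.
\end{equation}
Both rates are monic quadratic polynomials, so $\mathcal{Q}$ does not raise the degree. It also preserves antisymmetry. Hence $\mathcal{Q}\Delta$ is a constant multiple of $\Delta$, and $\mathcal{Q}_n$ acts on symmetric polynomials in $l$ without raising their degree. In particular, each function $\psi = 1+\sum_il_i^{2d}$ satisfies $\mathcal{Q}_n\psi \leq C\psi$ for some constant $C$. By the usual stopping argument, the chain does not explode, all its moments are locally bounded in time, and $\partial_t\mathbb{E}\psi = \mathbb{E}\mathcal{Q}_n\psi$ for every symmetric polynomial $\psi$.

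Next, put $\theta_j := u_j\partial/\partial u_j$. We claim that
\begin{equation}\label{Dual}
\mathcal{Q}_n\chi_{\lambda}(u) = \mathcal{D}_n\chi_{\lambda}(u),
\end{equation}
where $\mathcal{Q}_n$ acts on $\lambda$ and
\begin{equation*}
\mathcal{D}_n := \sum_{j=1}^n\left[(u_j-1)B(\theta_j)+(u_j^{-1}-1)D(\theta_j)\right]+2\sum_{i<j}\frac{(u_i-1)(u_j-1)}{u_i-u_j}(\theta_i-\theta_j).
\end{equation*}
Indeed, $\mathcal{Q}$ acts on $\det[u_j^{l_i}]$ in the same way as
\begin{equation*}
\mathcal{K} := \sum_{j=1}^n\left[(u_j-1)B(\theta_j-n+1)+(u_j^{-1}-1)D(\theta_j)\right].
\end{equation*}
By \eqref{Doob}, \eqref{Dual} holds with $\Delta(u)^{-1}\mathcal{K}\Delta(u)$, minus a constant, in place of $\mathcal{D}_n$. This operator has the same second-order terms as $\mathcal{D}_n$. The conjugation and the shift by $n-1$ add to the coefficient of $\theta_j$ the quantity
\begin{equation*}
2\sum_{i \neq j}\left[\frac{(u_j-1)^2}{u_j-u_i}-(u_j-1)\right] = 2\sum_{i \neq j}\frac{(u_j-1)(u_i-1)}{u_j-u_i},
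\end{equation*}
so the first-order terms agree as well. Since $\chi_0 = 1$, its term of order zero is the value of $\mathcal{Q}_n\chi_{\lambda}(u)$ at $\lambda = 0$. Only two jumps are possible from there, and they give
\begin{equation*}
|z|^2\sum_j(u_j-1)+|w|^2\sum_j(u_j^{-1}-1) = \mathcal{D}_n1.
\end{equation*}
This proves \eqref{Dual}.

The branching rule reads $\chi_{\lambda}(u,1) = \sum_{\mu}\Lambda(\lambda,\mu)\chi_{\mu}(u)$, where $\Lambda$ is a stochastic matrix with finitely supported rows. The terms of $\mathcal{D}_{n+1}$ which involve the index $n+1$ vanish at $u_{n+1} = 1$. By \eqref{Dual} and the linear independence of characters, $\mathcal{Q}_{n+1}\Lambda = \Lambda\mathcal{Q}_n$. For bounded $\psi$, the function $\Lambda e^{t\mathcal{Q}_n}\psi$ is therefore a bounded solution of the backward equation of $\mathcal{Q}_{n+1}$. In the absence of explosion, such a solution is determined by its initial value. Hence $\Lambda e^{t\mathcal{Q}_n} = e^{t\mathcal{Q}_{n+1}}\Lambda$, and coherence follows.

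Both sides of \eqref{EV} are now the generating function of a random vector $(K_1,\dots,K_n)$ which has moments of all orders. Computing $\mathbb{E}\prod_j\binom{K_j}{k_j}$ in two ways, we see that the Taylor coefficients of $\prod_jF_{\omega}(u_j)$ at $(1,\dots,1)$ are integrable, and that \eqref{EV} holds coefficient by coefficient. The Taylor coefficients of $\chi_{\lambda}$ are symmetric polynomials in $l$, because those of $\det[u_j^{l_i}]$ are antisymmetric polynomials. Besides, $\mathcal{D}_n$ acts on symmetric power series in the $u_j-1$, and each coefficient of the result involves only finitely many coefficients of the series. Thus, coefficient by coefficient,
\begin{equation*}
\partial_t\mathbb{E}\prod_jF_{\omega}(u_j) = \mathbb{E}\,\mathcal{D}_n\prod_jF_{\omega}(u_j), \quad \omega = \omega_t^{z,w}.
\end{equation*}
In the variables $\zeta_j = 1/(1-u_j)$, we have $\theta = \zeta(\zeta-1)\partial_{\zeta}$ and $\theta F_{\omega} = XF_{\omega}$. Therefore
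\begin{equation*}
\frac{\mathcal{D}_n\prod_jF_{\omega}(u_j)}{\prod_jF_{\omega}(u_j)} = -\sum_{j=1}^n\left[\frac{B(X(\zeta_j))}{\zeta_j}-\frac{D(X(\zeta_j))}{\zeta_j-1}\right]+\sum_{i,j=1}^n\frac{X(\zeta_i)-X(\zeta_j)}{\zeta_i-\zeta_j},
\end{equation*}
where the diagonal terms are $X'(\zeta_j)$. By \eqref{GF}, $\mathcal{D}_n$ acts on the product exactly as $\mathcal{L}$ does. As $n$ varies, the Taylor coefficients of these products span $\mathbb{R}[p_1,p_2,\dots]$. Hence $\partial_t\mathbb{E}\varphi = \mathbb{E}\mathcal{L}\varphi$ for every $\varphi$. All the $p_k$ vanish at $t=0$, and the lemma follows.
\end{proof}

\subsection{Moments and fluctuations}
In this paragraph, $z$ and $w$ are any complex numbers with $\Re(z+w) = 1/2$, and $m = (m_k)_{k \geq 1}$ denotes the solution of
\begin{equation}\label{SystGen}
\dot{m}_k = V_k(m), \quad m_k(0) = 0.
\end{equation}
Write $X_s$ for the series $X$ evaluated at $p = m(s)$. The characteristic equation
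\begin{equation}\label{Char}
\dot{\zeta}_s = 2\Re(z)-\zeta_s-2X_s(\zeta_s), \quad 0 \leq s \leq t, \qquad \zeta_t = \zeta,
\end{equation}
has a unique formal solution $\zeta_s \in e^{t-s}\zeta+\mathbb{R}[[1/\zeta]]$, whose coefficients are found one after the other. We transport the fluctuations along it, as is usual for Dyson's Brownian motion (see e.g. \cite{Ben}).

\begin{prop}\label{CLT}
As $N \to \infty$, the variables $p_k(\omega_{t/N}^{Nz,Nw})-Nm_k(t)$, $k \geq 1$, converge in joint moments to a centered Gaussian sequence whose covariance satisfies
\begin{equation*}
\sum_{k,l \geq 1}\frac{C_{kl}}{kl}\zeta^{-k}\eta^{-l} = \log\left[e^{-t}\,\frac{\zeta_0-\eta_0}{\zeta-\eta}\right].
\end{equation*}
\end{prop}

\begin{proof}
In the variables $p_k/N$, the generator with parameters $(Nz,Nw)$ becomes $N\mathcal{L}^N$. Here $\mathcal{L}^N := \mathcal{L}_1+N^{-2}\mathcal{L}_2$ is formed with the parameters $(z,w)$. Let $\varphi$ be a finite linear combination of the $p_k$. Define polynomials $S_r(t)$ by the following identity of formal series in $x$:
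\begin{equation*}
e^{t\mathcal{L}^N}\exp(N^2x\varphi) = \exp\left(N^2\sum_{r \geq 1}x^rS_r(t)\right).
\end{equation*}
By Lemma \ref{Gen}, the $r$-th cumulant of $\varphi(\omega_{t/N}^{Nz,Nw})$ is the value of $r!N^{2-r}S_r(t)$ at $p=0$. Differentiating in time, we get
\begin{equation*}
\dot{S}_r = \mathcal{L}^NS_r+\sum_{i=1}^{r-1}\Gamma(S_i,S_{r-i}), \quad S_r(0) = \delta_{r1}\varphi.
\end{equation*}
By induction, $S_r(t)$ has degree at most $r\deg\varphi$, and it differs by $O(N^{-2})$ from the solution $S_r^{\infty}(t)$ of the same system with $\mathcal{L}_1$ in place of $\mathcal{L}^N$. Note that $S_1^{\infty}(t)$ is the composition of $\varphi$ with the flow of the vector field $V$. Hence the mean is $N\varphi(m(t))+O(1/N)$, the cumulants of order $r \geq 3$ tend to zero, and by Duhamel's formula the variance tends to
\begin{equation}\label{Var}
2\int_0^t\Gamma\left(S_1^{\infty}(t-s),S_1^{\infty}(t-s)\right)(m(s))\,ds.
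\end{equation}
Joint convergence follows by polarization.

To compute \eqref{Var}, we need the derivative of $m(t)$ with respect to $m(s)$. By the first identity in \eqref{GF}, the linearization of \eqref{SystGen} is
\begin{equation*}
\partial_s(\delta M) = \left[2X_s(\zeta)+\zeta-2\Re(z)\right]\partial_{\zeta}(\delta M).
\end{equation*}
Thus $\delta M$ is constant along \eqref{Char}, that is, $\delta M_t(\zeta) = \delta M_s(\zeta_s)$. By \eqref{Var} and the second identity in \eqref{GF}, the generating series of the covariance is
\begin{equation*}
2\int_0^t\frac{X_s(\zeta_s)-X_s(\eta_s)}{\zeta_s-\eta_s}ds = -\int_0^t\left[1+\frac{\dot{\zeta}_s-\dot{\eta}_s}{\zeta_s-\eta_s}\right]ds,
\end{equation*}
which is the stated expression.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Model}, (i) and (ii)]
Here $w=0$, $2\Re(z) = 1$ and $|z|^2 = c$, so \eqref{SystGen} coincides with \eqref{Syst}. By Proposition \ref{CLT}, every moment of $\sigma[\omega^N]/N$ converges in probability to that of $\sigma_{\epsilon,t}$. The latter measure has compact support, whence (i).

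Next, $\dot{Z} = -(Z-1)(1+2f)$ by the definitions of $Z$ and $f$, and $X_s \circ Z_s = (Z_s-1)f_s$ by Lemma \ref{Sub}. Therefore $\zeta_s = Z_s(E_t(\zeta))$ solves \eqref{Char}. In particular $\zeta_0 = c/E_t(\zeta)$, whence (ii).
\end{proof}

\subsection{The extreme parameters}
We exclude outliers by comparing the typical value of a symmetric function of high degree with its expectation. Spherical integrals are used in a similar way in \cite{Gui-Hus}.

\begin{proof}[Proof of Theorem \ref{Model}, (iii)]
We treat both edges together. Let $b$ stand for $\beta_1$ with the upper signs, and for $\alpha_1$ with the lower signs. By (i) and Proposition \ref{Dens}, $b$ exceeds any given number smaller than $|y_{\pm}|$ with probability tending to one. It remains to show that $\mathbb{P}(b \geq r) \to 0$ for $r>|y_{\pm}|$. Fix $|y_{\pm}|<\rho'<\rho<r$, and define polynomials $h_k$ in the $p_j$ by
\begin{equation}\label{Hx}
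H(x) = \sum_{k \geq 0}h_kx^k := e^{\pm M(\pm 1/x)} = \exp\int\frac{-\log(1 \mp xy)}{\pm y}\,\sigma[\omega](dy).
\end{equation}
With the upper signs, $H(x) = e^{\gamma x}\prod_i(1+\alpha_ix)/(1-\beta_ix)$. With the lower signs, $\alpha$ and $\beta$ are exchanged. In both cases $(1-bx)H(x)$ has nonnegative coefficients, so
\begin{equation}\label{Mono}
h_{k+1} \geq b\,h_k \geq 0.
\end{equation}

We first bound the expectations. By \eqref{GF}, $\mathcal{L}H = (\pm\mathcal{L}_1M+X')H$. For the parameters $(Nz,0)$, and with $\theta = x\partial_x$, this reads
\begin{equation*}
\mathcal{L}H = x(cN^2 \pm N\theta+\theta^2)H-\theta\left(N \pm (\theta-1)\right)H.
\end{equation*}
Equivalently,
\begin{equation*}
\mathcal{L}h_k = \left[cN^2 \pm N(k-1)+(k-1)^2\right]h_{k-1}-k\left[N \pm (k-1)\right]h_k.
\end{equation*}
The first bracket is positive, since $c>1/4$. Moreover $h_0 = 1$, and $h_k$ vanishes at time zero for $k \geq 1$. By Lemma \ref{Gen} and induction on $k$, for any $v>0$ and $s \geq 0$,
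\begin{equation}\label{Ann}
\mathbb{E}h_k(\omega_s^{Nz,0}) \leq e^{N^2vs}\prod_{j=1}^k\frac{cN^2 \pm N(j-1)+(j-1)^2}{N^2v+j[N \pm (j-1)]},
\end{equation}
as long as the denominators are positive.

The value of $v$ is supplied by the inverse of the flow. Set
\begin{equation*}
E := E_t(\pm\rho) \in (E_-,E_+), \qquad v := \pm E > 0, \qquad q := \pm G_t(\pm\rho) = \int\frac{\sigma_{\epsilon,t}(dy)}{\rho \mp y}.
\end{equation*}
Since $E<e_1$, we have $g_s(E)>0$ for $0 \leq s \leq t$. By \eqref{Ric}, $x_s := \pm f_s(E)$ increases from $0$ to $q$ on $[0,t]$, with positive derivative $v+x_s \pm x_s^2$. Together with \eqref{Zf}, this gives
\begin{equation}\label{Saddle}
t = \int_0^q\frac{dx}{v+x \pm x^2}, \qquad \rho = \frac{c \pm q+q^2}{v+q \pm q^2}.
\end{equation}
For small $\delta \in (0,q/2)$, the function
\begin{equation*}
\Psi(y) := vt+\int_0^y\log\frac{c \pm x+x^2}{\rho(v+x \pm x^2)}\,dx
\end{equation*}
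is therefore smooth on $[0,q+2\delta]$. Comparing sums with integrals in \eqref{Ann}, we get
\begin{equation*}
\mathbb{E}h_k(\omega^N)\rho^{-k} \leq e^{N\Psi(k/N)+O(1)}, \quad k \leq (q+2\delta)N.
\end{equation*}
The second identity in \eqref{Saddle} says that $\Psi'(q) = 0$, and the first one that $\partial_v\Psi(q) = 0$. The total derivative of $\Psi(q)$ with respect to $\rho$ is thus $-q/\rho$. As $\rho \to \infty$, both $\rho v$ and $\rho q$ have positive limits, so $\Psi(q) \to 0$. Integrating from infinity, we obtain
\begin{equation*}
\Psi(q) = I := \int\frac{-\log(1 \mp y/\rho)}{\pm y}\,\sigma_{\epsilon,t}(dy).
\end{equation*}
Consequently, there is a constant $C$, independent of the small number $\delta$, such that
\begin{equation}\label{Upper}
\mathbb{E}\sum_{|k-qN| \leq 2\delta N}h_k(\omega^N)\rho^{-k} \leq e^{N(I+C\delta^2)+o(N)}.
\end{equation}

We now bound the same sum from below. Remove from $\sigma[\omega^N]$ its atoms in $\{\pm y>\rho'\}$. Call the remaining measure $\widetilde{\sigma}$, and define $\widetilde{H}$ and $\widetilde{h}_k$ from it by \eqref{Hx}. Then $0 \leq \widetilde{h}_k \leq h_k$, and $\widetilde{\sigma}/N$ still converges weakly in probability to $\sigma_{\epsilon,t}$. The probability weights $\widetilde{h}_k\rho^{-k}/\widetilde{H}(1/\rho)$ have mean and variance
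\begin{equation*}
\int\frac{\widetilde{\sigma}(dy)}{\rho \mp y}, \qquad \int\frac{\rho\,\widetilde{\sigma}(dy)}{(\rho \mp y)^2}.
\end{equation*}
These integrands, and that of $I$, are bounded and continuous on $\{\pm y \leq \rho'\}$. In probability, the mean is therefore $qN+o(N)$, the variance is $O(N)$, and $\log\widetilde{H}(1/\rho) = NI+o(N)$. By Chebyshev's inequality, with probability tending to one,
\begin{equation*}
\sum_{|k-qN| \leq \delta N}h_k(\omega^N)\rho^{-k} \geq e^{N(I-\delta^2)}.
\end{equation*}
If in addition $b \geq r$, then \eqref{Mono} shows that shifting the indices by $\lfloor\delta N\rfloor$ multiplies this sum by at least $(r/\rho)^{\lfloor\delta N\rfloor}$. Markov's inequality and \eqref{Upper} then give
\begin{equation*}
\mathbb{P}(b \geq r) \leq o(1)+\exp\left\{N\left[(C+1)\delta^2-\delta\log(r/\rho)\right]+o(N)\right\}.
\end{equation*}
The right-hand side tends to zero when $\delta$ is small enough.
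\end{proof}

\section{Further developments}
The parameter $w$ also has a meaning in terms of projections. Suppose that $P$ and $Q$ commute, and let $z,z',w,w'$ be the traces of
\begin{equation*}
P({\bf 1}-Q), \quad ({\bf 1}-P)Q, \quad PQ, \quad ({\bf 1}-P)({\bf 1}-Q).
\end{equation*}
Then $z+z'+w+w' = 1$, $\tau(P) = z+w$ and $\tau(Q) = z'+w$. Substituting $M_n = m_n+w$, $n \geq 1$, in \eqref{Two}, we find exactly the system \eqref{SystGen}, with $z',w'$ in place of $\overline{z},\overline{w}$. The four parameters of Borodin and Olshanski thus continue the joint distribution of two commuting projections. Proposition \ref{CLT} says that the large-parameter limit of their dynamics follows the moment equations of the corresponding free Jacobi process. This has the following consequence.

\begin{cor}
Let $z,w \in \mathbb{C}$ satisfy $\Re(z+w) = 1/2$, and let $m$ solve \eqref{SystGen}. Then, for every $t \geq 0$, $(m_{k+1}(t)-m_{k+2}(t))_{k \geq 0}$ is the moment sequence of a nonnegative measure on $\mathbb{R}$.
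\end{cor}
\begin{proof}
Expanding $\log F_{\omega}$ at $u=1$, we see that $p_{k+1}-p_{k+2}$ is the $k$-th moment of
\begin{equation*}
\gamma^+\delta_0+\gamma^-\delta_1+\sum_y|y(1-y)|\,\delta_y,
\end{equation*}
where $y$ runs over the numbers $-\alpha_i^+$, $\beta_i^+$, $1-\beta_i^-$ and $1+\alpha_i^-$. The Hankel matrices of this sequence are therefore nonnegative definite. This property is preserved when we take expectations, divide by $N$ and let $N \to \infty$. Proposition \ref{CLT} and Hamburger's theorem conclude the proof.
\end{proof}

This is only a sufficient condition, and we have not determined all the admissible parameters for two projections. For one projection, the half-line $\epsilon \geq \epsilon_*(t)$ is obtained here by analytic means only. It corresponds to real ranks outside $[0,1]$, and we do not know of a random object whose large-size limit it describes.

\end{document}
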